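# Oblivious Manifold Embeddings for the L1-norm: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sohler and Woodruff showed that a Cauchy matrix embeds any fixed $k$-dimensional subspace of $\ell_1^n$ with target dimension and distortion independent of $n$. We determine how far this extends to curved sets. Our manifolds are bi-Lipschitz images of the cube $[0,1]^k$ whose derivatives of orders $1,\dots,s$ are bounded in $\ell_1$ by a constant $\Lambda>1$, for an integer $s\ge2$. They have oblivious linear embeddings with dimension and distortion independent of $n$ if and only if $s\ge k+1$.

For fixed $s\le k$ and $\Lambda$, and $C\log n\le r\le n^{0.99}$ rows, we find the optimal distortion up to constant factors. It is $\sqrt{n/r}$, $\sqrt{n/(r\log(n/r))}$ or $(n/r)^{1-(s-1)/k}$, according as $s-1$ is below, equal to or above $k/2$. The lower bound holds even for locally Lipschitz non-linear maps into arbitrary $r$-dimensional normed spaces. In particular, the manifold Johnson-Lindenstrauss lemma fails in $\ell_1$ already for surfaces with arbitrarily small second derivatives.

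For $s\ge k+1$ and fixed $\Lambda$, a Cauchy matrix with $O(k\log 2k)$ rows has distortion $(3/2)^k\,\mathrm{poly}(k)$. For linear maps with $\mathrm{poly}(k)$ rows and large $n$, the base $3/2$ is optimal.

### Categories and Subject Descriptors

F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

### General Terms

Algorithms, Theory

### Keywords

dimensionality reduction, lower bounds, manifolds, oblivious embeddings

## 1. INTRODUCTION

In Euclidean space, a random projection adapts to low-dimensional structure without being told what the structure is. The same random matrix preserves the distances within a finite set [11], within a subspace, and within a manifold of bounded volume and reach [2]. Clarkson [8] showed that for manifolds, too, the target dimension need not depend on the ambient dimension $n$. A random map of this kind, whose distribution does not depend on the data, is called *oblivious*.

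For $\ell_1$ the statement about finite sets is false. Charikar and Sahai [7] found $O(n)$ points on which every linear map into $\ell_1^r$ has distortion $\Omega(\sqrt{n/r})$. Lee, Mendel and Naor [14] extended this to all $r$-dimensional target norms, and Brinkman and Charikar [5] proved a polynomial dimension bound for non-linear maps.

Sohler and Woodruff [16] responded by turning to structured data, and they named two kinds: low-dimensional subspaces and low-dimensional manifolds. For a $k$-dimensional subspace they proved that a Cauchy matrix with $O(k\log k)$ rows has distortion $O(k\log k)$. This case is now well understood. Wang and Woodruff [17] gave the lower bound $\Omega(\min\{k/\log^2r,\sqrt{n/r}\})$ for $r$ rows, and Li, Woodruff and Yasuda [15] obtained constant distortion with $2^{\tilde O(k)}$ rows.

Much less is known about the second kind. Doubling subsets of $\ell_1$ can require high dimension even if the map may depend on the set [14], but smooth manifolds do not (Remark 3). The embeddings of Emiris, Margonis and Psarros [9] for doubling sets preserve near neighbors of one query point, rather than all distances. We know of no earlier oblivious $\ell_1$ embedding for manifolds, and of no lower bound for them beyond the flat case. So we ask: how much may the subspace of [16] be bent?

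### 1.1 Our Contributions

We study manifolds with one chart, which we call *patches*. A $(k,s,\Lambda)$-patch is a non-contracting map $f:[0,1]^k\to\ell_1^n$ whose derivatives of orders $1,\dots,s$ have $\ell_1$-norm at most $\Lambda$ (Definition 1). Here $s\ge2$ is an integer and $\Lambda>1$. An embedding must preserve all distances on the patch, including arbitrarily short ones. Let $D^*$ be the best distortion of an oblivious linear map into $\ell_1^r$ with success probability $9/10$.

**A smoothness threshold.** For fixed $k,s,\Lambda$, both $r$ and $D^*$ can be bounded independently of $n$ if and only if $s\ge k+1$. Bounded second derivatives therefore suffice for curves, but in no higher dimension. In $\ell_2$, the smoothness required does not grow with the dimension.

**Tight bounds below the threshold.** For $2\le s\le k$ define
$$
\Delta(N)=\begin{cases}\sqrt N & \text{if } s-1<k/2,\\ \sqrt{N/\log N} & \text{if } s-1=k/2,\\ N^{1-(s-1)/k} & \text{if } s-1>k/2.\end{cases}
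$$
We show that $D^*=\Theta(\Delta(n/r))$ for $C\log n\le r\le n^{0.99}$, with constants depending on $k,s,\Lambda$ (Theorems 6 and 8). For example, three-dimensional patches with bounded second derivatives force the distortion $\sqrt{n/r}$ that arises in [7] for unstructured point sets. Surfaces save only a factor $\sqrt{\log(n/r)}$.

The lower bound applies to every $r\le n/C$, every target norm and every locally Lipschitz map. The hard patches are arbitrarily close to affine maps, together with their first $s$ derivatives. The proof uses only tangent vectors. Thus the guarantee of [16] holds for each single tangent space of such a patch, but no oblivious sketch of bounded dimension provides it for all of them at once.

**Smooth manifolds cost $(3/2)^k$.** For $s\ge k+1$, the matrix of [16] with $O(k\log(2k\Lambda))$ rows has distortion $O(\Lambda k^2(3/2)^k\log(2k\Lambda))$ (Theorem 12). Conversely, for fixed $\Lambda$ and $n\ge4^kr$, every oblivious linear map has distortion $\Omega((3/2)^k/(k+\log r))$, however large $s$ is (Theorem 14). The polynomial distortion of [16] is thus lost even when derivatives of all orders are bounded.

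**Where the threshold comes from.** Wang and Woodruff [17] observed that a matrix which does not contract a random dense vector must have heavy-tailed column norms. Roughly, a $1/t$ fraction of its columns must have norm $t$. We take this observation, and the use of random sparse vectors to detect such columns, from their work.

A $k$-dimensional subspace gets only $k$ chances to meet a long column. A patch has room for $\delta^{-k}$ disjoint bumps of width $\delta$, and each bump can tilt the tangent by $\delta^{s-1}$ towards its own random coordinate. The longest column met has norm about $\delta^{-k}$, so some tangent is stretched by $\delta^{s-1-k}$. This is unbounded exactly when $s\le k$.

To get tight bounds we distribute the volume of the cube among the scales $\delta$, and we match the result with a matrix whose column norms have a lighter tail. In both upper bounds, the main difficulty is to control all scales together without losing a factor $\log n$.

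### 1.2 Roadmap

Section 2 fixes definitions and tools. Sections 3 and 4 give the lower and upper bounds for $s\le k$. Section 5 analyzes the Cauchy matrix for $s\ge k+1$, and Section 6 proves the exponential lower bound.

## 2. PRELIMINARIES

We write $e_i$ for the standard basis vectors, $M_i$ for the columns of a matrix $M$, and $\partial^\beta$ for the partial derivative with multi-index $\beta$. The symbols $\epsilon_i$ denote independent random signs. The letters $c,C$ denote positive constants that may change from line to line. Constants may depend on $k,s,\Lambda$ in Sections 3 and 4, and are absolute elsewhere.

**DEFINITION 1 (PATCH).** *Let $k\ge1$ and $s\ge2$ be integers, and let $\Lambda\ge1$. A $(k,s,\Lambda)$-patch in $\ell_1^n$ is an infinitely differentiable map $f:[0,1]^k\to\mathbb R^n$ such that (1) $\|f(u)-f(v)\|_1\ge\|u-v\|_\infty$ for all $u,v$, and (2) $\|\partial^\beta f(u)\|_1\le\Lambda$ for all $u$ and all $1\le|\beta|\le s$.*

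A linear map $u\mapsto Uu$ is a patch with $\Lambda=1$ exactly when $U$ is an Auerbach basis, the well-conditioned basis on which the proof in [16] rests. Every subspace has such a basis, so patches include the flat case.

**DEFINITION 2 (DISTORTION).** *Let $F$ map $\mathbb R^n$ into a normed space. The stretch of two distinct points $x,x'$ in the image of $f$ is $\|F(x)-F(x')\|/\|x-x'\|_1$. The distortion of $F$ on $f$ is the supremum of the stretches divided by their infimum, and is infinite if the infimum is $0$. We let $D^*$ be the infimum of all $D$ for which some random linear map $\ell_1^n\to\ell_1^r$ has, on each fixed $(k,s,\Lambda)$-patch, distortion at most $D$ with probability at least $9/10$.*

If $F$ has derivative $M$ at $f(u)$, then $\|M\partial_1f(u)\|/\|\partial_1f(u)\|_1$ is a limit of stretches. We call it the *tangent stretch* at $u$.

For $w=(u,v,\theta)\in[0,1]^k\times[0,1]^k\times[-1,1]^k$ put
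$$
y(w)=\sum_{l=1}^k\theta_l\int_0^1\partial_lf\big(v+t(u-v)\big)\,dt .
$$
Call $w$ *admissible* if $u\ne v$ and $\theta=(u-v)/\|u-v\|_\infty$. In that case $y(w)=(f(u)-f(v))/\|u-v\|_\infty$, so $\|y(w)\|_1\ge1$. Hence every stretch of a linear map $R$ into $\ell_1$ is at most
$$
\sum_{l=1}^k\sup_u\|R\,\partial_lf(u)\|_1. \tag{1}
$$
For an integer $1/\delta$, cut the domain of $w$ into at most $(2/\delta)^{3k}$ cubes of side $\delta$, called *cells*. In each cell that has an admissible point, fix one as its *representative*. The bounds on the first two derivatives give
$$
\|y(w)-y(w')\|_1\le2k^2\Lambda\delta\qquad\text{for } w,w' \text{ in the same cell.} \tag{2}
$$

**REMARK 3.** Our lower bounds are caused by obliviousness. Given $f$, group the $n$ coordinates by their sign patterns in the vectors $y(w_0)$, where $w_0$ ranges over the representatives. Let $R$ add up each group. This is a folklore construction; compare [10]. It expands no vector and preserves the norm of every $y(w_0)$. By (2), for small $\delta$ it has distortion $1+\varepsilon$, with a number of rows depending only on $k,\Lambda,\varepsilon$.

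We use three standard facts about random signs (see [13]). The first follows from John's theorem, the second from the Paley-Zygmund inequality, and the third from Dudley's entropy bound and Kahane's inequality.

**THEOREM 4.**

*(a) For any norm on $\mathbb R^r$, $\mathbf E\|\sum_i\epsilon_iv_i\|\le\sqrt r\,(\sum_i\|v_i\|^2)^{1/2}$.*

*(b) For $z\in\mathbb R^n$, $\Pr[\,|\sum_i\epsilon_iz_i|\ge\|z\|_2/2\,]\ge3/16$.*

*(c) Suppose $\mathcal T$ lies in the Euclidean ball of radius $\rho$ about $0$, and for each $\alpha\in(0,1)$ it is covered by $\mathcal N(\alpha)$ balls of radius $\alpha\rho$. Then*
$$
\Big(\mathbf E\sup_{z\in\mathcal T}\Big|\sum_i\epsilon_iz_i\Big|^2\Big)^{1/2}\le C\rho\int_0^1\sqrt{\log 2\mathcal N(\alpha)}\,d\alpha .
$$

The next lemma is the truncation argument of [16, Lemma 7].

**LEMMA 5.** *Let $Z_1,\dots,Z_M\ge0$ be possibly dependent random variables with $\Pr[Z_i>t]\le a/t$ for all $t>0$. Then $\sum_iZ_i\le CaM\log(2M)$ with probability at least $99/100$.*

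PROOF. With probability at least $1-1/200$, no $Z_i$ exceeds $200Ma$. Also $\mathbf E\min(Z_i,200Ma)\le a(1+\ln(200M))$. Apply Markov's inequality to the truncated sum. $\square$

## 3. THE LOWER BOUND BELOW THE THRESHOLD

In this section and the next, $2\le s\le k$, and we write
$$
m=s-1,\qquad p=k/m>1,\qquad N=n/r,\qquad\Delta=\Delta(N).
$$
The three cases in the definition of $\Delta$ are $p>2$, $p=2$ and $p<2$.

**THEOREM 6 (LOWER BOUND).** *Let $2\le s\le k$ and $\Lambda>1$. There are $c,C>0$ such that for all $1\le r\le n/C$ there is a distribution over $(k,s,\Lambda)$-patches in $\ell_1^n$ with the following property. For every norm on $\mathbb R^r$ and every locally Lipschitz $F:\mathbb R^n\to\mathbb R^r$, the distortion of $F$ is at least $c\,\Delta(n/r)$ with probability at least $9/10$.*

By averaging, any random map of this kind has a patch on which its distortion is below $c\Delta$ with probability at most $1/10$. In particular, $D^*\ge c\Delta$.

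PROOF. Let $n'=n-k+1\ge n/2$, $\eta=\min\{1,(\Lambda-1)/2\}$ and $K=10^4$. Let $y=\frac1{n'}\sum_{i\le n'}\epsilon_ie_i$.

We first decide how many bumps to place at each scale. Put $j^*=\lceil\log_2N\rceil$ and $W=\sum_{j=0}^{j^*-1}2^{j(2/p-1)}\ge1$. In the three cases, $W$ has order $1$, $\log N$ and $N^{2/p-1}$. Therefore
$$
\sqrt{W/N}+N^{1/p-1}\le C/\Delta. \tag{3}
$$
Define
$$
\mu_j=\lceil2^{2j/p}/W\rceil\quad(0\le j<j^*),\qquad\mu_j=\lceil2^{j/p}N^{1-1/p}\rceil\quad(j^*\le j\le J),
$$
where $J$ is the first index from $j^*$ on with $\mu_J>Kn$. Since $p>1$,
$$
\sum_{j=0}^J\mu_j2^{-j}\le3+\sum_{j\ge j^*}(N2^{-j})^{1-1/p}\le C. \tag{4}
$$
For an $r\times n$ matrix $M$, let $q_M(t)$ be the fraction of $i\in[n']$ with $\|M_i\|>t$, and put
$$
\Pi_t(M)=\sum_{j=0}^J\mu_j\,q_M(2^{j/p}t).
$$
This is a non-increasing, right-continuous function of $t\ge0$. Let $t(M)$ be the least $t$ with $\Pi_t(M)\le K$.

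**LEMMA 7 (FEW LONG COLUMNS FORCE CONTRACTION).** *For every fixed $M$, $\mathbf E\|My\|\le C\,t(M)/\Delta$.*

PROOF. Write $t=t(M)$. We have $q_M(2^{J/p}t)\le K/\mu_J<1/n$, so none of the first $n'$ columns is longer than $2^{J/p}t$. By the triangle inequality, the columns longer than $2^{j^*/p}t$ contribute to $\|My\|$ at most
$$
\sum_{j=j^*}^{J-1}2^{(j+1)/p}\,t\,q_M(2^{j/p}t)\le2Kt\,N^{1/p-1}.
$$
The other columns satisfy
$$
\frac1{n'}\sum_i\|M_i\|^2\le t^2+\sum_{j<j^*}2^{2(j+1)/p}\,t^2q_M(2^{j/p}t)\le t^2(1+4KW).
$$
By Theorem 4(a), their expected contribution is at most $t\sqrt{(1+4KW)\,r/n'}$. The lemma follows from (3). $\square$

**The random patch.** Choose $x_0$ uniformly from $[-100k,100k]^n$, and let
$$
g(u)=x_0+(1+\eta)\Big(u_1y+\sum_{l=2}^ku_le_{n'+l-1}\Big).
$$
Set $\delta_j=\kappa2^{-j/k}$. By (4) we can choose the constant $\kappa\in(0,1]$ so that
$$
\sum_j\mu_j(4\delta_j)^k\le1/400 .
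$$
For each $j$, draw $\mu_j$ *bumps* of level $j$. A bump $b$ of level $j$ has width $\delta_b=\delta_j$, a center $u_b\in[0,1]^k$, a coordinate $i_b\in[n']$ and a sign $\sigma_b$. All these choices are uniform and independent.

Let $Q_b$ be the closed cube of side $2\delta_b$ centered at $u_b$. Discard $b$ if $Q_b$ meets the cube of another drawn bump of at least the same width. Given $u_b$ and $i_b$, this has probability at most $1/400$. The cubes of the kept bumps are disjoint.

Fix a smooth function $\phi$ supported in $(-1,1)^k$, with $\phi(0)=0$, $\partial_1\phi(0)>0$, and all derivatives of order at most $s$ bounded by $1$ in absolute value. Define
$$
f(u)=g(u)+\eta\sum_{b\text{ kept}}\sigma_b\,\delta_b^{\,s}\,\phi\Big(\frac{u-u_b}{\delta_b}\Big)e_{i_b}.
$$
By disjointness, all derivatives of $f-g$ of order at most $s$ have $\ell_1$-norm at most $\eta$. Since $\|g(u)-g(v)\|_1=(1+\eta)\|u-v\|_1$, we get $\|f(u)-f(v)\|_1\ge\|u-v\|_1$. So $f$ is a $(k,s,\Lambda)$-patch, and $\|\partial_1f\|_1\le3$. At the center of a kept bump of level $j$,
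$$
f(u_b)=g(u_b),\qquad\partial_1f(u_b)=(1+\eta)y+\sigma_b\,\gamma\,2^{-j/p}e_{i_b}, \tag{5}
$$
where $\gamma=\eta\kappa^m\partial_1\phi(0)$ is a positive constant.

Now fix $F$, and let $M(u)$ be its derivative at $g(u)$. The point $g(u)$ has a density. By the theorems of Rademacher and Fubini, almost surely $M(u)$ exists for almost every $u$. Put
$$
\bar\Pi_t=\int_{[0,1]^k}\Pi_t(M(u))\,du,\qquad\tau=\min\{t\ge0:\bar\Pi_t\le100\}.
$$
The minimum exists because $M(u)$ is bounded and $\bar\Pi_t$ is right-continuous. It depends only on $x_0$ and $y$. We compare two tangent stretches with $\tau$.

**Some tangent is stretched.** Condition on $x_0$ and $y$, and suppose $\tau>0$. Let $\bar\Pi=\bar\Pi_{\tau/2}>100$. Call a bump $b$ of level $j$ a *hit* if $\|M(u_b)e_{i_b}\|>2^{j/p}\tau/2$.

The bumps are hits independently, and the expected number of hits is $\bar\Pi$. By a Chernoff bound there are at least $\bar\Pi/2$ hits, except with probability $e^{-12}$. The expected number of discarded hits is at most $\bar\Pi/400$. So there are at most $\bar\Pi/4$ of them, except with probability $1/100$. This leaves at least 25 kept hits.

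For each kept hit, (5) and the triangle inequality show that at least one value of $\sigma_b$ gives $\|M(u_b)\partial_1f(u_b)\|\ge\gamma\tau/2$. The signs are independent of each other and of everything used so far. Hence, with probability at least $0.98$, some tangent stretch is at least $\gamma\tau/6$.

**Some tangent is contracted.** Choose $u^*$ uniformly from $[0,1]^k$, independently of the patch. Except with probability $1/400$, it lies in no cube $Q_b$, and then the tangent stretch at $u^*$ is $\|M(u^*)y\|$. By Markov's inequality, except with probability $1/100$ we have $\Pi_\tau(M(u^*))\le K$, that is, $t(M(u^*))\le\tau$.

The derivative $M$ of $F$ at $x_0$ is independent of $y$. By Lemma 7, it satisfies $\|My\|\le C\,t(M)/\Delta$ with probability at least $0.99$. The shift $g(u^*)-x_0$ is independent of $x_0$ and has $\ell_1$-norm at most $2k$. So the pairs $(g(u^*),y)$ and $(x_0,y)$ are at total variation distance at most $2k/(200k)=1/100$. The same inequality therefore holds for $M(u^*)$ with probability at least $0.98$.

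Altogether, with probability at least $0.96$, some tangent stretch is at most $C\tau/\Delta$. If $\tau=0$, this makes the distortion infinite. Otherwise we divide the two stretches and obtain distortion at least $c\Delta$. The total failure probability is below $1/10$. $\square$

## 4. A MATCHING EMBEDDING

**THEOREM 8 (OPTIMAL EMBEDDING).** *Let $2\le s\le k$ and $\Lambda\ge1$. There is a constant $C$ such that for $n\ge C$ and $C\log n\le r\le n^{0.99}$ there is a random $r\times n$ matrix $R$ with the following property. For each $(k,s,\Lambda)$-patch, with probability at least $9/10$, all $x,x'$ in its image satisfy*
$$
\|x-x'\|_1\le\|R(x-x')\|_1\le C\,\Delta(n/r)\,\|x-x'\|_1 .
$$

We rescale the coordinates by heavy-tailed weights and then hash them, as in [1, 18]. The hashing is CountSketch [6]. Its $\ell_1$-norm behaves like an interpolation between $\ell_1$ and $\ell_2$; see Krahmer and Ward [12] for related estimates. What is specific here is the choice of tail, which is dictated by the smoothness, and the bound on the expansion over a whole patch.

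PROOF. Let $G_1,\dots,G_n$ be independent non-negative integer random variables with $\Pr[G_i\ge a]=2^{-ka}$ for $a=0,1,\dots$. Let $H$ be the diagonal matrix with entries $H_i=2^{mG_i}$. Then $H_i\ge1$, $\Pr[H_i>t]\le t^{-p}$ for $t\ge1$, and $\mathbf EH_i\le C$.

Let $L=\lceil C_1\log n\rceil$, and split the coordinates into $\lfloor r/(2L)\rfloor$ blocks of size at most $8NL$. We define two block-diagonal matrices $S$ and $T$, each with $L$ rows per block. In $S$, each column has one non-zero entry, a random sign in a uniformly random row of its block. In $T$, the entries within a block are random signs divided by $L$. All choices are independent. Set
$$
R=C_2\,\Delta\begin{pmatrix}SH\\T\end{pmatrix},
$$
padded with zero rows. The columns of $S$ and $T$ have $\ell_1$-norm 1, so
$$
\|Rz\|_1\le2C_2\Delta\sum_iH_i|z_i|\qquad\text{for all } z. \tag{6}
$$

**LEMMA 9 (NO CONTRACTION).** *There are constants $C_2$ and $c$, not depending on $C_1$, such that for all sufficiently large $n$ and every fixed $y$, $\Pr[\|Ry\|_1<2\|y\|_1]\le3ne^{-cL}$.*

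PROOF. Both norms add over blocks. So it suffices to take $y$ supported in one block with $\|y\|_1=1$, and to show that $\|SHy\|_1+\|Ty\|_1\ge c/\Delta$ except with probability $3e^{-cL}$.

If $\|y\|_2\ge1/\Delta$, this follows from Theorem 4(b) and a Chernoff bound over the rows of $T$. Assume then that $\|y\|_2<1/\Delta$. Put $x_i=\Delta L|y_i|$ and $w_i=\min(1,H_i^2x_i^2)$. We claim that
$$
\sum_i\mathbf Ew_i\ge cL. \tag{7}
$$
This is clear if at least $L$ of the $x_i$ exceed 1. Otherwise, the coordinates with $x_i>1$ carry at most $\sqrt L/\Delta\le1/4$ of the mass of $y$; here we use $\Delta=n^{\Omega(1)}$. The coordinates with $x_i<\zeta:=\Delta/(32N)$ carry at most $8NL\zeta/(\Delta L)=1/4$. So the $x_i$ in $[\zeta,1]$ sum to at least $\Delta L/2$. For these,
$$
\mathbf Ew_i\ge\frac{x_i^2}2\sum_{a\ge0:\ 2^{ma}\le1/x_i}2^{(2m-k)a}\ge c\,x_i\,\psi(x_i),
$$
where $\psi(x)$ equals $x$, $x\ln(e/x)$ or $x^{p-1}$ for $p>2$, $p=2$ or $p<2$. In each case $\psi$ is increasing on $(0,1]$, and $\Delta\psi(\zeta)\ge c$ by the definition of $\Delta$. This proves (7).

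By a Chernoff bound, $\sum_iw_i\ge c_1L$ except with probability $e^{-cL}$, for a constant $c_1\le1$. Condition on such an $H$, and scale the $w_i$ down so that their sum is exactly $c_1L$. Let $z_\rho$ be the sum of the $w_i$ that $S$ sends to row $\rho$, and let $Y=\sum_\rho\min(1,z_\rho)$.

We have $\mathbf Ez_\rho=c_1$, $\mathbf Ez_\rho^2\le2c_1$ and $\min(1,z)\ge z-z^2/4$. Thus $\mathbf EY\ge c_1L/2$. Moving coordinate $i$ to another row changes $Y$ by at most $w_i$, and $\sum_iw_i^2\le c_1L$. McDiarmid's inequality gives $Y\ge c_1L/4$ except with probability $e^{-c_1L/8}$.

Condition also on the rows chosen by $S$. By Theorem 4(b), independently for each $\rho$ and with probability at least $3/16$,
$$
\Delta L\,|(SHy)_\rho|\ge\tfrac12\sqrt{z_\rho}\ge\tfrac12\min(1,z_\rho).
$$
A last Chernoff bound gives $\Delta L\|SHy\|_1\ge3Y/64\ge cL$ except with probability $e^{-cL}$. $\square$

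With probability at least $1-1/n$, all $H_i$ are at most $n^2$. Then, by (6), $R$ expands no vector by more than $n^3$. Take cells of side $\delta=1/\lceil4k^2\Lambda n^3\rceil$. There are $n^{O(k)}$ of them. For $C_1$ large, Lemma 9 gives $\|Ry(w_0)\|_1\ge2\|y(w_0)\|_1$ for all representatives $w_0$, with probability at least $0.99$. For an admissible $w$ in the cell of $w_0$, (2) now gives
$$
\|Ry(w)\|_1\ge2\|y(w_0)\|_1-\tfrac12\ge\|y(w_0)\|_1+\tfrac12\ge\|y(w)\|_1 .
$$
So no distance on the patch is contracted.

For the expansion we need a maximal inequality that does not depend on the number of scales. The dyadic cubes of level $j$ partition $[0,1]^k$ into cubes of side $2^{-j}$. Let $Q_j(u)$ be the one containing $u$.

**LEMMA 10 (MANY SCALES AT ONCE).** *Let $\xi_1,\dots,\xi_n$ be independent $\{0,1\}$-valued random variables with means $\pi_i$. Let each $g_i:[0,1]^k\to[0,1]$ be constant on the dyadic cubes of some level $j_i$, and suppose its values on these cubes sum to at most $B$. Then*
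$$
\mathbf E\sup_u\Big[\sum_i(\xi_i-2\pi_i)g_i(u)\Big]_+\le\ln\Big(1+2B\sum_i\pi_i\Big).
$$

PROOF. Order the indices so that $j_1\le j_2\le\cdots$. Put $Y_i(u)=\exp\sum_{i'\le i}(\xi_{i'}-2\pi_{i'})g_{i'}(u)$, with $Y_0=1$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbf EY_i(u)\le1$ for each $u$, and $Y_i\le Y_{i-1}(1+2\xi_ig_i)$. By the ordering, $Y_{i-1}$ is constant on each cube $Q$ of level $j_i$. Hence
$$
\sup_uY_i(u)\le\sup_uY_{i-1}(u)+2\xi_i\sum_QY_{i-1}(Q)\,g_i(Q).
$$
The last term is non-negative and has expectation at most $2\pi_iB$. Summing over $i$ gives $\mathbf E\max(1,\sup_uY_n(u))\le1+2B\sum_i\pi_i$. Apply Jensen's inequality to the logarithm. $\square$

**LEMMA 11 (BOUNDED EXPANSION).** *Let $h:[0,1]^k\to\mathbb R^n$ be smooth, with $\|\partial^\beta h(u)\|_1\le\Lambda$ for all $u$ and $0\le|\beta|\le m$. Then $\sup_u\sum_iH_i|h_i(u)|\le C$ with probability at least $1-1/(100k)$.*

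PROOF. Let $a_i=c\sum_{|\beta|\le m}|\partial^\beta h_i|$, with $c$ chosen so that $\sum_ia_i\le1$ everywhere. Let $A_{ij}(u)$ be the average of $a_i$ over $Q_j(u)$. We start from a standard Sobolev-type estimate:
$$
|h_i(u)|\le C\sum_{j\ge0}2^{-mj}A_{ij}(u). \tag{8}
$$
Indeed, by the Bramble-Hilbert lemma in $L_1$ [4, Chapter 4], there is a polynomial $P_j$ of degree less than $m$ such that $|h_i-P_j|$ has average at most $C2^{-mj}A_{ij}(u)$ over $Q_j(u)$. For polynomials of bounded degree, the maximum absolute value on a cube is at most $C$ times the average absolute value. It follows that $|P_0(u)|\le CA_{i0}(u)$, that
$$
|P_{j+1}(u)-P_j(u)|\le C2^{-mj}\big(A_{ij}(u)+A_{i,j+1}(u)\big),
$$
and that $P_j(u)\to h_i(u)$. Summing gives (8).

It now suffices to bound the supremum of
$$
Z(u)=\sum_iH_i\sum_{j\ge0}2^{-mj}A_{ij}(u).
$$
Since $\sum_iA_{ij}(u)\le1$, we have $\mathbf EZ(u)\le C$ for each $u$.

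Let $\lambda_i=\int a_i$, so that $\sum_i\lambda_i\le1$, and ignore the indices with $\lambda_i=0$. Let $t_i\ge0$ be the integer with $2^{-k(t_i+1)}<\lambda_i\le2^{-kt_i}$. The idea is to measure both the weight $H_i$ and the level $j$ relative to $t_i$. For $\ell,\nu\in\mathbb Z$ put
$$
\xi_{i\ell}=\mathbf 1[G_i=t_i-\ell],\qquad\pi_{i\ell}=\mathbf E\,\xi_{i\ell},\qquad g_{i\nu}=\frac{A_{i,t_i+\nu}}{\min(1,2^{k\nu})},
$$
with $g_{i\nu}=0$ if $t_i+\nu<0$. Then
$$
\sum_i\pi_{i\ell}\le\sum_i2^{k(\ell-t_i)}\le2^{k(\ell+1)}. \tag{9}
$$
The function $A_{i,t_i+\nu}$ is at most 1, and its values on the cubes of level $t_i+\nu$ sum to $2^{k(t_i+\nu)}\lambda_i\le2^{k\nu}$. So $0\le g_{i\nu}\le1$, and the values of $g_{i\nu}$ sum to at most $2^{k|\nu|}$. In this notation,
$$
Z(u)=\sum_{\ell,\nu}b_{\ell\nu}\sum_i\xi_{i\ell}\,g_{i\nu}(u),\qquad b_{\ell\nu}=2^{-m(\ell+\nu)}\min(1,2^{k\nu})\le2^{-m\ell-|\nu|},
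$$
where the inequality uses $1\le m\le k-1$.

Let $X_{\ell\nu}=\sup_u[\sum_i(\xi_{i\ell}-2\pi_{i\ell})g_{i\nu}(u)]_+$. By Lemma 10 and (9), $\mathbf EX_{\ell\nu}\le C(1+|\ell|+|\nu|)$. Again by (9), there is a constant $\ell_0$ such that, except with probability $1/(200k)$, all $\xi_{i\ell}$ with $\ell<-\ell_0$ vanish. On that event, for every $u$,
$$
Z(u)\le2\,\mathbf EZ(u)+\sum_{\ell\ge-\ell_0}\sum_\nu2^{-m\ell-|\nu|}X_{\ell\nu}.
$$
The double sum does not depend on $u$, and its expectation is bounded by a constant. Markov's inequality completes the proof. $\square$

Apply Lemma 11 to $h=\partial_lf$ for $l=1,\dots,k$. By (1) and (6), with probability at least $0.99$ every stretch is at most $C\Delta$. The total failure probability is at most $0.02+1/n$, and the theorem follows. $\square$

## 5. CAUCHY EMBEDDINGS OF SMOOTH MANIFOLDS

From here on, all constants are absolute.

**THEOREM 12 (SMOOTH PATCHES).** *Let $s\ge k+1$, $\Lambda\ge1$ and $r\ge Ck\log(2k\Lambda)$. Let $R$ be an $r\times n$ matrix of independent standard Cauchy variables, scaled by $8/r$. For each $(k,s,\Lambda)$-patch, with probability at least $9/10$, all $x,x'$ in its image satisfy*
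$$
\|x-x'\|_1\le\|R(x-x')\|_1\le C\Lambda k^2(3/2)^k\log(2rk)\,\|x-x'\|_1 .
$$

The proof in [16] writes each vector of the subspace as a bounded combination of $k$ basis vectors, and adds up their expansions. We write each tangent vector as a bounded combination of the mixed derivatives of $f$, by an integration by parts of the Hlawka-Zaremba type [19]. These derivatives form a continuum, and adding up their expansions could cost a factor $\log n$. Instead we use the fact that the coefficient functions form a class of small entropy.

PROOF. Let $X\in\mathbb R^n$ have independent standard Cauchy entries. Recall that $\langle X,y\rangle$ is a Cauchy variable with scale $\|y\|_1$. For $I\subseteq[k]$, write $\partial_I=\prod_{l\in I}\partial_l$.

**LEMMA 13 (ONE ROW ON A BOX).** *Let $Q=\prod_l[a_l,b_l]$ have sides at most $d$, and let $h:Q\to\mathbb R^n$ be smooth. Put $V=\sum_{I\subseteq[k]}(d/2)^{|I|}\sup_Q\|\partial_Ih\|_1$. Then for all $t>0$,*
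$$
\Pr\Big[\sup_{u\in Q}|\langle X,h(u)\rangle|>t\Big]\le CkV/t .
$$

PROOF. Take $\operatorname{sgn}(0)=1$. A smooth function $g$ on $[a,b]$ satisfies
$$
g(u)=\tfrac12\big(g(a)+g(b)\big)+\tfrac12\int_a^b\operatorname{sgn}(u-v)\,g'(v)\,dv .
$$
Applying this in each variable gives $h(u)=\int\chi_u(\omega)z(\omega)\,d\mu(\omega)$. Here $\omega=(I,v)$ and
$$
z(\omega)=\partial_Ih(v),\qquad\chi_u(\omega)=\prod_{l\in I}\operatorname{sgn}(u_l-v_l).
$$
For each $I$, the measure $\mu$ is a product. It is half of Lebesgue measure on $[a_l,b_l]$ for $l\in I$, and it has mass $1/2$ at each endpoint for $l\notin I$. So the numbers $\lambda_i=\int|z_i|\,d\mu$ sum to at most $V$. We ignore the indices with $\lambda_i=0$.

Draw independent points $\omega_i=(I_i,v^{(i)})$, where $\omega_i$ has density $|z_i|/\lambda_i$ with respect to $\mu$. Then $h_i(u)=\lambda_i\,\mathbf E[\operatorname{sgn}(z_i(\omega_i))\chi_u(\omega_i)]$. Write $X_i=\epsilon_i|X_i|$, condition on the $|X_i|$, and put $x_i=\lambda_i|X_i|$. By Jensen's inequality and the symmetry of the signs,
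$$
\mathbf E_\epsilon\sup_u\langle X,h(u)\rangle^2\le\mathbf E_\omega\mathbf E_\epsilon\sup_u\Big|\sum_i\epsilon_ix_i\chi_u(\omega_i)\Big|^2 .
$$

Fix the $\omega_i$, and give index $i$ the mass $x_i^2/\|x\|_2^2$. For each $l$, the mass of $\{i:v^{(i)}_l\le u_l\}$ is a monotone function of $u_l$ with values in $[0,1]$. Cut $[0,1]$ into $\lceil4k/\alpha^2\rceil$ equal intervals, and classify the points $u$ by the intervals containing these $k$ values. If $u$ and $u'$ are in the same class, then $\chi_u(\omega_i)\ne\chi_{u'}(\omega_i)$ only on a set of mass at most $\alpha^2/4$. So the vectors $(x_i\chi_u(\omega_i))_i$ are covered by $\lceil4k/\alpha^2\rceil^k$ balls of radius $\alpha\|x\|_2$.

Theorem 4(c) now bounds the right-hand side by $Ck^2\|x\|_2^2$. Applying Markov's inequality conditionally on the $|X_i|$,
$$
\Pr\Big[\sup_u|\langle X,h(u)\rangle|>t\Big]\le\mathbf E\min\Big(1,\frac{Ck^2\|x\|_2^2}{t^2}\Big)\le\sum_i\mathbf E\min\Big(1,\frac{Ck^2\lambda_i^2X_i^2}{t^2}\Big).
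$$
The Cauchy density gives $\mathbf E\min(1,a^2X_i^2)\le4a/\pi$ for $a>0$. The sum is therefore at most $CkV/t$. $\square$

For the expansion, apply Lemma 13 to $h=\partial_lf$ on the unit cube. Since $s\ge k+1$, we have $V\le\Lambda(3/2)^k$. Summing over the $r$ rows and the $k$ values of $l$ with Lemma 5, the quantity (1) is at most $C\Lambda k^2(3/2)^k\log(2rk)$ with probability at least $0.99$.

For the contraction, a bound at the representatives is not enough, because we cannot afford cells of size $1/\mathrm{poly}(n)$. We show instead that a single row often works for a whole cell. Take cells of side $\delta\le1/k$, and fix a cell with representative $w_0$. Cut the range of $t$ in the definition of $y(w)$ into $1/\delta$ intervals of length $\delta$. For $w$ in the cell and $t$ in the $j$th interval, the point $v+t(u-v)$ lies in a fixed box $Q_j\subseteq[0,1]^k$ with sides at most $2\delta$. Pick $q_j\in Q_j$, and let
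$$
Z_{lj}=\sup_{q\in Q_j}|\langle X,\partial_lf(q)-\partial_lf(q_j)\rangle| .
$$
Lemma 13 applies with $V\le2k\delta\Lambda+\Lambda((1+\delta)^k-1)\le4k\delta\Lambda$. So $\Pr[Z_{lj}>t]\le Ck^2\delta\Lambda/t$.

Let $\bar y_l$ be the integral multiplying $\theta_l$ in $y(w_0)$, so that $\|\bar y_l\|_1\le\Lambda$. For all $w$ in the cell,
$$
|\langle X,y(w)-y(w_0)\rangle|\le2\delta\sum_{l,j}Z_{lj}+\delta\sum_l|\langle X,\bar y_l\rangle| .
$$
By Lemma 5, with probability at least $0.98$ the right-hand side is at most $Ck^3\Lambda\,\delta\log(2k/\delta)$. Choose $1/\delta=\lceil(C_3k\Lambda)^4\rceil$, with $C_3$ so large that this bound and the bound in (2) are both at most $1/4$.

We also have $|\langle X,y(w_0)\rangle|\ge\|y(w_0)\|_1$ with probability $1/2$. So with probability at least $0.48$, every admissible $w$ in the cell satisfies
$$
|\langle X,y(w)\rangle|\ge\|y(w_0)\|_1-\tfrac14\ge\|y(w)\|_1-\tfrac12\ge\tfrac12\|y(w)\|_1 .
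$$
By a Chernoff bound, at least $r/4$ of the unscaled rows have this property, except with probability $e^{-cr}$. There are at most $(2/\delta)^{3k}$ cells. For $r\ge Ck\log(2k\Lambda)$, a union bound therefore gives $\|Ry(w)\|_1\ge\|y(w)\|_1$ for all admissible $w$, with probability at least $0.99$. $\square$

## 6. THE EXPONENTIAL DEPENDENCE ON THE DIMENSION

The factor $(3/2)^k$ in Theorem 12 came from an integration by parts, and might look like an artifact. It is not. The example that forces it is built from the family of product distributions on $\{-1,1\}^{k-1}$ with marginals in $[1/4,3/4]$.

**THEOREM 14 (THE BASE 3/2 IS OPTIMAL).** *Let $k\ge2$, $\Lambda>1$, $\eta=\min\{1,(\Lambda-1)/2\}$ and $n\ge4^kr$. There is a distribution over maps $f$, each a $(k,s,\Lambda)$-patch in $\ell_1^n$ for every $s$, with the following property. For every norm on $\mathbb R^r$ and every linear $R:\mathbb R^n\to\mathbb R^r$, with probability at least $1/4$ the distortion of $R$ on $f$ is at least*
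$$
c\,\eta\,(3/2)^k/(k+\log r).
$$

PROOF. Let $P=2^{k-1}$, $n'=rP^2$ and $J=\lceil\log_2(rP)\rceil+2$. Note that $n'+k-1\le n$. For $\sigma=(\sigma_2,\dots,\sigma_k)\in\{-1,1\}^{k-1}$ define
$$
w_\sigma(u)=\prod_{l=2}^k\Big(\frac12+\sigma_l\,\frac{2u_l-1}4\Big).
$$
The two choices of the $l$th factor are positive and sum to 1. Their first derivatives are $\pm1/2$, and their higher derivatives vanish. Hence $\sum_\sigma|\partial^\beta w_\sigma|\le1$ for every $\beta$. At the corner where $u_l=(1+\sigma_l)/2$ for $l\ge2$, we have $w_\sigma=(3/4)^{k-1}$.

For each $\sigma$ we build a random vector $z_\sigma$, in the spirit of the test vectors of [17]. For each level $j=0,\dots,J-1$ it has $2^j$ terms $\pm2^{-j}e_i/J$. All signs and all indices $i\in[n']$ are uniform and independent. Thus $\|z_\sigma\|_1\le1$. With $y=\frac1{n'}\sum_{i\le n'}\epsilon_ie_i$, let
$$
f(u)=(1+\eta)\Big(u_1y+\sum_{l=2}^ku_le_{n'+l-1}\Big)+\eta\,\frac{u_1^2}2\sum_\sigma w_\sigma(u)z_\sigma .
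$$
Every derivative of the second summand has $\ell_1$-norm at most $\eta$. As in Section 3, $f$ is a $(k,s,\Lambda)$-patch for every $s$, and $\|\partial_1f\|_1\le3$.

Fix $R$. Let $q(t)$ be the fraction of its first $n'$ columns with norm greater than $t$, and let $\tau$ be the least $t\ge0$ with
$$
P\sum_{j<J}2^jq(2^jt)\le1 .
$$
Since $P2^{J-1}>n'$, none of these columns is longer than $2^{J-1}\tau$. Use the triangle inequality for the columns longer than $\tau$, and Theorem 4(a) for the others:
$$
\mathbf E\|Ry\|\le\sum_{j<J}2^{j+1}\tau\,q(2^j\tau)+\tau\sqrt{r/n'}\le3\tau/P .
$$
At $u_1=0$ we have $\partial_1f=(1+\eta)y$. So with probability at least $0.95$, some tangent stretch is at most $60\tau/P$. If $\tau=0$, the distortion is then infinite.

Suppose $\tau>0$. Call a term of level $j$ with index $i$ a hit if $\|R_i\|>2^j\tau/2$. By the minimality of $\tau$, the expected number of hits among all the $z_\sigma$ exceeds 1. The terms are independent, so a hit exists with probability at least $1-1/e$. Select one by looking at the indices only, and say it belongs to $z_\sigma$.

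Let $u$ have $u_1=1$ and lie at the corner for $\sigma$. The selected term contributes to $R\,\partial_1f(u)$ a vector of norm at least $\eta(3/4)^{k-1}\tau/(2J)$, multiplied by an independent random sign. With probability at least $1/2$ over this sign, $\|R\,\partial_1f(u)\|$ is at least that large. The tangent stretch at $u$ is then at least $\eta(3/4)^{k-1}\tau/(6J)$.

Both stretches occur with probability at least $(1-1/e)/2-0.05>1/4$. Their ratio is at least $\eta(3/2)^{k-1}/(360J)$, and $J=O(k+\log r)$. $\square$

By averaging, Theorem 14 is a lower bound on $D^*$. Together with Theorem 12, it determines $D^*$ to be $(3/2)^k$ up to factors polynomial in $k$, whenever $\Lambda>1$ is fixed, $s\ge k+1$, $Ck\log(2k\Lambda)\le r\le\mathrm{poly}(k)$ and $n\ge4^kr$.
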